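# A Rate-Optimal Hoeffding Inequality for Nonnegative U-Statistics of Order Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the lower tail of a U-statistic of order two with an arbitrary nonnegative, square-integrable kernel. The observations are i.i.d., and the kernel is averaged over all pairs or over the edges of a regular graph. The bound is the $n$th power of a Hoeffding function and holds for every sample size $n$. As the degree of the graph grows, it attains the constant of the Central Limit Theorem for nondegenerate kernels, and its exponential rate is the best possible in terms of the mean and the asymptotic variance. The worst case is the sample variance of a Bernoulli sample.

## 1. Introduction and Results

Let $X,X',X_1,\dots,X_n$, $n\ge2$, be i.i.d. elements of a measurable space. Let $h\ge0$ be a symmetric kernel with $0<\mathbb Eh^2(X,X')<\infty$, and put

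$$\theta=\mathbb Eh(X,X'),\qquad \zeta_1=\operatorname{var}\mathbb E\{h(X,X')\mid X\},\qquad \zeta_2=\operatorname{var}h(X,X').\tag{1.1}$$

Fix a simple graph $\mathcal G$ on $\{1,\dots,n\}$ in which every vertex has degree $\Delta\ge1$. It has $N=n\Delta/2$ edges. We consider

$$U=\frac1N\sum_{ij\in\mathcal G}h(X_i,X_j),\qquad n\operatorname{var}U=4\zeta_1+\frac{2(\zeta_2-2\zeta_1)}{\Delta}.\tag{1.2}$$

The complete graph, $\Delta=n-1$, gives the usual U-statistic. If in addition $h(x,x')=(x-x')^2/2$, then $U$ is the sample variance $\widehat\sigma^2$. Our subject is the probability $\mathbb P\{U\le(1-t)\theta\}$, $0\le t\le1$. By reflection, this also covers the upper tail for kernels bounded from above.

This section states the results and compares them with earlier work. Section 2 establishes a covariance inequality for exchangeable pairs. Section 3 uses it to prove the theorems.

Asymptotic normality limits what a bound can achieve. For the complete graph and $\zeta_1>0$, the variable $\sqrt n(U-\theta)$ has a normal limit with variance $4\zeta_1$. Hence, if a bound for $\mathbb P\{\theta-U\ge x/\sqrt n\}$ tends to $\exp\{-cx^2\}$ for all $x>0$, then

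$$c\le\frac1{8\zeta_1}.\tag{1.3}$$

To describe the known bounds, write

$$K(r,p)=r\log\frac rp+(1-r)\log\frac{1-r}{1-p},\qquad H(t;p)=\exp\{-K((1-t)(1-p),\,1-p)\}.$$

Here $H$ is the Hoeffding function in the notation of Bentkus and van Zuijlen [1]. Hoeffding [2] compared the complete U-statistic with an average over $[n/2]$ disjoint pairs. Together with his Theorem 3, this gives

$$\mathbb P\{U\le(1-t)\theta\}\le H^{[n/2]}\Big(t;\frac{\zeta_2}{\theta^2+\zeta_2}\Big).\tag{1.4}$$

The main bounds of [1] are instances of (1.4). Its constant is $c=1/(4\zeta_2)$, which attains (1.3) only for additive kernels. The authors of [1] pointed out this gap and asked for new methods, treating the sample variance as a test case for nonlinear statistics.

Later bounds based on blocking or colouring [3–5] also depend on moments of the whole kernel. The Bernstein-type inequalities of Arcones [6] and Maurer [7, 8] have $\zeta_1$ in the leading term, but assume a kernel bounded on both sides. The exponential inequalities of Giné, Latała, and Zinn [9] involve supremum norms and unspecified constants. Janson's inequality [10] and its version for Poisson U-statistics [11] need only second moments. They rely on monotonicity, however, and involve $\zeta_1+\theta^2$ in place of $\zeta_1$. For the variance of bounded observations, confidence bounds with the correct first-order width are obtained in [12] from a different estimator.

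Our bound is expressed through the following function. For $v\ge0$ and $0\le t\le1$, define $0\le r\le p\le1/2$ and $G$ by

$$p(1-p)=\frac1{4+v},\qquad r(1-r)=\frac{1-t}{4+v},\qquad G(t;v)=\exp\{-K(r,p)\}.\tag{1.5}$$

Thus $G(t;v)=H(1-r/p;1-p)$.

**Theorem 1.1.** *Let $h\ge0$ be square integrable, let $\mathcal G$ be $\Delta$-regular, and let*

$$v\ge v_\Delta\overset{\rm def}=\frac4{\theta^2}\Big(\zeta_1+\frac{\zeta_2+\theta^2}{\Delta}\Big).\tag{1.6}$$

*Then*

$$\mathbb P\{U\le(1-t)\theta\}\le G^n(t;v),\qquad 0\le t\le1.\tag{1.7}$$

*Moreover, for every $\lambda>0$, with $p$ as in (1.5),*

$$\mathbb E\exp\{-n\lambda U/\theta\}\le\max_{0\le\rho\le1}\exp\{-n\lambda(4+v)\rho(1-\rho)-nK(\rho,p)\}.\tag{1.8}$$

For a fixed kernel, $v_\Delta\to v_\infty\overset{\rm def}=4\zeta_1/\theta^2$ as $\Delta\to\infty$. If $\zeta_1>0$, then

$$\lim_{\Delta\to\infty}G^n\Big(\frac{x}{\theta\sqrt n};v_\Delta\Big)=\exp\Big\{-\frac{x^2}{8\zeta_1}\Big\},\tag{1.9}$$

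so (1.3) is attained. The next theorem shows that the whole function $G$ is optimal.

**Theorem 1.2.** *Let $X$ be a Bernoulli variable with mean $0<p\le1/2$, and let $h(x,x')=(x-x')^2/2$, so that $v_\infty=1/(p(1-p))-4$. Fix $0<t<1$. Along any sequence of regular graphs with $\Delta\to\infty$,*

$$\frac1n\log\mathbb P\{U\le(1-t)\theta\}\longrightarrow\log G(t;v_\infty).\tag{1.10}$$

*If $p<1/2$ and the graph is complete, then for all $n\ge2$*

$$\mathbb P\{U\le(1-t)\theta\}\ge c(p,t)\,n^{-1/2}\,G^n(t;v_{n-1}),\qquad c(p,t)>0.\tag{1.11}$$

Every value $v_\infty\ge0$ occurs in Theorem 1.2. Therefore, among all nonnegative square-integrable kernels with a given ratio $\zeta_1/\theta^2$, the sample variance of a Bernoulli sample has the slowest exponential decay of the lower tail, simultaneously for all $0<t<1$. The test case of [1] is in this sense the extremal statistic.

**Remark 1.3.** The optimality concerns rates that depend only on $t$ and $\zeta_1/\theta^2$. For nearly additive kernels, or for small $\Delta$, blocking can give a smaller bound, and one may then take the minimum of the two.

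Theorem 1.1 yields a Bernstein inequality under a one-sided assumption.

**Corollary 1.4.** *Let $h$ be a symmetric square-integrable kernel of arbitrary sign, with $h\le\theta+b$ for some $b>0$. Put $V=4\zeta_1+4(\zeta_2+b^2)/\Delta$. Then*

$$\mathbb P\Big\{U-\theta\ge\sqrt{\frac{2Vx}{n}}+\frac{2bx}{n}\Big\}\le\exp\{-x\},\qquad x>0.\tag{1.12}$$

*Neither of the two constants $2$ can be lowered, even for complete graphs.*

We now return to the setting of [1]. Let $X$ be real, with variance $\sigma^2>0$ and fourth central moment $\omega<\infty$.

**Corollary 1.5.** *If $\omega\le\varkappa\sigma^4$, then for $0\le t\le1$*

$$\mathbb P\{\widehat\sigma^2\le(1-t)\sigma^2\}\le G^n\Big(t;\ \varkappa-1+\frac{2(\varkappa+3)}{n-1}\Big).\tag{1.13}$$

*If $0\le X\le1$ and $b=1/2-\sigma^2$, then for $0\le t\le1$*

$$\mathbb P\{\widehat\sigma^2\ge\sigma^2+tb\}\le G^n\Big(t;\ \frac{\omega-\sigma^4}{b^2}+\frac{2(\omega+\sigma^4)+4b^2}{(n-1)b^2}\Big).\tag{1.14}$$

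If $\omega>\sigma^4$ and $\varkappa=\omega/\sigma^4$, both bounds have the constant $c=1/(2(\omega-\sigma^4))$, which is the upper limit identified in [1]. For the two examples used there, the constants are as follows.

| Law of $X$ | Best $c$ in [1] | $c$ in (1.13) and (1.14) |
|---|---|---|
| uniform on $[0,1/2]$ | $411.42\ldots$ | $1440$ |
| uniform on $[0,1]$ | $25.71\ldots$ | $90$ |

For a uniform law, $n=60$, and $t=1/2$, bound (1.4) is about $0.054$, while (1.13) is about $0.0075$.

The proof studies a hypothetical counterexample to (1.8) with the smallest mean. Its first-order optimality conditions determine the one- and two-dimensional marginals of the exponentially tilted sample. These marginals then violate an entropy inequality.

That inequality, Proposition 3.1, combines the idea of Janson's estimate for the derivative of the Laplace transform [10] with Shearer's inequality, which Kahn [13] applied to regular graphs. Complete bipartite graphs are known to be extremal in related counting problems [13, 14], and our extremal kernel has the same structure. The function $F$ below is a form of the Curie–Weiss free energy.

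### Conclusions

For nonnegative kernels of order two, the loss caused by Hoeffding's blocking can be removed under a second moment assumption alone. The factor $\sqrt n$ left open by (1.11) is the usual cost of using exponential functions. We do not know whether $v_\Delta$ can be replaced by the exact value $n\operatorname{var}U/\theta^2$. Our proof does not cover kernels of order three or more.

## 2. A Covariance Inequality for Exchangeable Pairs

Given positive numbers $\lambda,y,u,\beta$ with $4\lambda\le y$, write

$$\delta=\sqrt{1-4\lambda/y},\qquad\gamma=\beta y/u.$$

We call $(\lambda,y,u,\beta)$ *admissible* if

$$u\le1,\qquad \lambda u(2+\gamma)\delta^2\le\frac14,\qquad y\sqrt u\le\frac{2\gamma}{2+\gamma}.\tag{2.1}$$

Admissibility is preserved when $u>0$ is decreased and the other three numbers stay fixed. Indeed, $u(2+\gamma)=2u+\beta y$ then decreases and $\gamma$ increases.

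For $\lambda>0$ and $W>4\lambda^2$, put $y=W/\lambda$ and $p=(1-\delta)/2$, so that $p(1-p)=\lambda/y$. Define

$$F(\lambda,W)=\min_{0\le\rho\le1}\{y\rho(1-\rho)+K(\rho,p)\}.\tag{2.2}$$

The choices $\rho=p$ and $\rho=0$ give

$$F\le\lambda,\qquad F\le-\log(1-p).\tag{2.3}$$

**Lemma 2.1.** *The minimum in (2.2) is attained at a unique point $r\in(0,p)$. For fixed $p$, every $r\in(0,p)$ arises for some $y>0$. The function $F$ is continuously differentiable. Put*

$$u=\frac{r(1-r)}{p(1-p)},\qquad\beta=-2\frac{\partial F}{\partial W}.$$

*Then $\beta>0$, the quadruple $(\lambda,y,u,\beta)$ is admissible, and*

$$\frac{\partial F}{\partial\lambda}=u+\beta y,\qquad\log u-2\lambda u=2F-y,\qquad2\lambda u\le1.\tag{2.4}$$

*Proof.* Since $p<1/2$, comparison of $\rho$ with $1-\rho$ shows that a minimizer lies in $[0,1/2]$. It is not $0$, where the derivative is $-\infty$. Write $1-2r=\tanh c$ and $\delta=\tanh c_0$. The equation for a critical point is

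$$c=c_0+\frac y2\tanh c.\tag{2.5}$$

By concavity, it has exactly one solution $c\ge0$. This solution is a simple root and exceeds $c_0$. Conversely, each $c>c_0$ determines $y>0$. This proves the first three assertions, and it also gives $u<1$.

The substitution $(\lambda,W)\mapsto(s\lambda,s^2W)$ fixes $p$ and multiplies $y$ by $s$. Differentiating at $s=1$ gives

$$\lambda\,\frac{\partial F}{\partial\lambda}-\beta W=yr(1-r)=\lambda u,$$

which is the first relation in (2.4). By (2.5),

$$2K(r,p)-\log u=2(1-2r)(c-c_0)=y(1-2r)^2=y-4\lambda u.$$

Since $F=\lambda u+K(r,p)$, the second relation follows. With $j=c-c_0$ we have $y=2j/\tanh c$, and so $2\lambda u=j/(\sinh c\cosh c)\le1$.

Differentiating (2.2) in $W$ gives $W\,\partial F/\partial W=\lambda u-(p-r)/\delta$, that is,

$$\lambda u(2+\gamma)=2(p-r)/\delta.\tag{2.6}$$

Hence $\lambda u(2+\gamma)\delta^2\le2p\delta=(1-\delta)\delta\le1/4$. Finally, use (2.6) with

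$$\sqrt u=\frac{\cosh c_0}{\cosh c},\qquad p-r=\frac{\sinh j}{2\cosh c\cosh c_0}.$$

We obtain

$$\frac2{2+\gamma}+\frac{y\sqrt u}2=\frac1{\sinh c}\Big(\frac{j\sinh c_0}{\sinh j}+j\cosh c_0\Big)\le\frac{\sinh c_0\cosh j+\cosh c_0\sinh j}{\sinh c}=1.$$

As $2+\gamma>0$ by (2.6), this proves both $\beta>0$ and the last condition in (2.1). □

The next lemma is the pointwise estimate behind the covariance inequality.

**Lemma 2.2.** *Let $(\lambda,y,u,\beta)$ be admissible. Let $z,m>0$ and $s\ge0$, and put $w=1-z-s$ and $\tau=\gamma w$. Assume that $\tau>-1$ and $(1-\delta^2)m\le z^2$. Write*

$$\chi=\frac\gamma{4+\gamma},\qquad A=1+\chi(3w+s),\qquad\Theta(A)=(1-m)\Big(A-\frac zm\Big),$$

$$M=\frac{\lambda uy(4+\gamma)}2,\qquad R=\frac{uy^2\gamma zw^2}8.$$

*Then*

$$M\Theta(A)+R\le\frac{ys}2+\tau-\log(1+\tau).\tag{2.7}$$

*Proof.* We use three estimates, valid for any $A>0$:

$$\Theta(A)\le(\sqrt A-\sqrt z)^2,\tag{2.8}$$

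$$(1-\delta^2)\Theta(A)\le\frac{z(A-z)^2}4,\tag{2.9}$$

$$\Theta(A)\le\delta^2(A-z)\quad\text{if }z\le A\le1/z.\tag{2.10}$$

The first follows from $mA+z/m\ge2\sqrt{Az}$. For the other two we may assume $\Theta(A)>0$. Then

$$(1-\delta^2)\Theta(A)\le\frac{z^2}m\Theta(A)=z\Big(\frac zm-z\Big)\Big(A-\frac zm\Big),$$

which gives (2.9). In (2.10), positivity of $\Theta(A)$ forces $z/A<m<1$. Thus $0<1-m<1-z/A$. Also $z/m\ge(1-\delta^2)/z\ge(1-\delta^2)A$, so $A-z/m\le\delta^2A$. Multiplying these two estimates gives (2.10).

Put

$$\vartheta=\frac{y\sqrt u\,(2+\gamma)}{2\gamma}\le1,\qquad k=\frac{(1+\gamma)^2}{(4+\gamma)(2+\gamma)^2}.$$

Then

$$M=(1-\delta^2)\vartheta^2\,\frac{\gamma^2(4+\gamma)}{2(2+\gamma)^2},\qquad R=\vartheta^2\frac{\gamma z\tau^2}{2(2+\gamma)^2},\tag{2.11}$$

$$A-z=\frac{4(1+\gamma)w+2(2+\gamma)s}{4+\gamma}.\tag{2.12}$$

Expanding the denominator of $k$ shows that $k\le1/(\gamma+6)$. Also $k\le3/32$, because

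$$3(4+\gamma)(2+\gamma)^2-32(1+\gamma)^2=(\gamma-2)^2(3\gamma+4).$$

If $w\le0$, then $\gamma z\le\gamma-\tau\le\gamma+1$, and so $R\le\tau^2/8$. In this range $\tau-\log(1+\tau)\ge\tau^2/2$. We now distinguish three cases.

(i) *Let $w\le0$ and $A\le z$.* Then $1/4\le1+3\chi w\le A\le z\le1-w$. By (2.8),

$$\Theta(A)\le\big(\sqrt{1-w}-\sqrt{1+3\chi w}\big)^2\le\frac49(1+3\chi)^2w^2.$$

Hence $M\Theta(A)\le32k\tau^2/9\le\tau^2/3$. Since $1/3+1/8<1/2$, we get (2.7).

(ii) *Let $w\le0$ and $A>z$.* Then $z<A\le1+\chi(1-z)$. This implies $z<1$ and $Az\le(2-z)z\le1$. By (2.10), (2.12), and (2.1),

$$M\Theta(A)\le\lambda uy(2+\gamma)\delta^2s\le\frac{ys}4,\tag{2.13}$$

and (2.7) follows.

(iii) *Let $w>0$.* Now $w+s=1-z>0$, and

$$A=\frac{wA_1+sA_2}{1-z},\qquad A_1=1+3\chi(1-z),\qquad A_2=1+\chi(1-z).$$

By (2.9) and (2.11), $M\Theta(A_1)\le2\vartheta^2k\gamma^2z(1-z)^2$. Estimate (2.13), with $(w,s)$ replaced by $(0,1-z)$, gives $M\Theta(A_2)\le y(1-z)/4$. Since $\Theta$ is affine,

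$$M\Theta(A)+R\le\frac{ys}4+\vartheta^2\gamma\tau z\Big(2k(w+s)+\frac{\gamma w}{2(2+\gamma)^2}\Big).$$

Use $k\le1/(\gamma+6)$, $\gamma/(2+\gamma)^2\le1/(\gamma+4)$, and

$$\frac2{\gamma+6}+\frac1{2(\gamma+4)}\le\frac5{2(\gamma+5)}.$$

With $b=z(5w/2+2s)$, we obtain

$$M\Theta(A)+R\le\frac{ys}4+\frac{\vartheta\gamma}{\gamma+5}\,b\tau.\tag{2.14}$$

We claim that

$$b\tau\le\frac{3\tau(\tau+5w)}{6+4\tau}+\frac s2.\tag{2.15}$$

Multiply by $6+4\tau$ and use $15w-6b\ge-12zs$. It then suffices to show that

$$(3-4b)\tau^2-2s(6z-1)\tau+3s\ge0.$$

Here $3-4b\ge3-10z(1-z)>0$. The discriminant is nonpositive provided that $s(6z+1)^2+30zw\le9$. This holds because $w+s=1-z$, while

$$(1-z)(6z+1)^2\le\frac{686}{81}<9,\qquad30z(1-z)\le\frac{15}2.$$

Thus (2.15) is proved.

Insert (2.15) into (2.14). We have $\gamma(\tau+5w)=(\gamma+5)\tau$ and $\vartheta\gamma/(\gamma+5)\le y\sqrt u/2\le y/2$. Therefore

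$$M\Theta(A)+R\le\frac{ys}2+\frac{3\tau^2}{6+4\tau}.$$

The last fraction is at most $\tau-\log(1+\tau)$. Indeed, their difference vanishes at $0$ and has derivative $\tau^3/((1+\tau)(3+2\tau)^2)$. □

Let $(\xi,\xi')$ be an exchangeable pair taking finitely many values. We denote expectation by $\langle\cdot\rangle$ and conditional expectation given $\xi$ by $\langle\cdot\rangle_\xi$.

**Proposition 2.3.** *Let $(\lambda,y,u,\beta)$ be admissible. Let $a=a(\xi)>0$ and $a'=a(\xi')$, and let $\ell\ge0$ be a symmetric function of $(\xi,\xi')$. Assume that*

$$\langle a+a'+\ell\rangle=y,\qquad2\lambda\langle1/a\rangle\le1,\qquad g\overset{\rm def}=u+\beta(y-a-a'-\ell)>0\quad\text{a.s.}$$

*Put*

$$B=g+\frac{\beta(a+\ell)}2,\qquad f=1+2\lambda\langle B\rangle-a\langle B\rangle_\xi.\tag{2.16}$$

*Then*

$$2\langle a'(f-1)\rangle\le\frac{\langle\ell\rangle}2-\Big\langle\log\frac gu\Big\rangle.\tag{2.17}$$

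*Proof.* Given $\xi$, the variables $a'$ and $B$ differ by constants from $-(g+\beta\ell)/\beta$ and $g+\beta\ell/2$, respectively. Their conditional covariance is therefore

$$\frac1{8\beta}\operatorname{var}_\xi g-\frac1{2\beta}\operatorname{var}_\xi\Big(\beta\ell+\frac32g\Big)\le\frac{\langle(g-u)^2\rangle_\xi}{8\beta}.$$

Consequently,

$$\begin{aligned}2\langle a'(f-1)\rangle&=4\lambda\langle a'\rangle\langle B\rangle-2\big\langle a\langle a'\rangle_\xi\langle B\rangle_\xi\big\rangle\\&\le4\lambda\langle a'\rangle\langle B\rangle-2\langle aa'B\rangle+\frac{\langle a(g-u)^2\rangle}{4\beta}.\end{aligned}\tag{2.18}$$

Set

$$z=\frac{a+a'}y,\qquad s=\frac\ell y,\qquad m=\frac{aa'}{\lambda y},$$

and use the notation of Lemma 2.2. Its hypotheses hold, since $g=u(1+\tau)>0$ and $4aa'\le(a+a')^2$. Averaging $B$ over the interchange of $\xi$ and $\xi'$ gives $u(4+\gamma)A/4$. By exchangeability, the right-hand side of (2.18) equals

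$$M\big(\langle z\rangle\langle A\rangle-\langle mA\rangle\big)+\langle R\rangle.$$

Since $\langle w\rangle=0$, we have $\langle z\rangle\le1\le\langle A\rangle$. Also $\langle z/m\rangle=2\lambda\langle1/a\rangle\le1$. Hence

$$\langle z\rangle\langle A\rangle\le\langle z\rangle+\langle A\rangle-1\le\langle z+A-z/m\rangle.$$

Thus (2.18) is at most $\langle M\Theta(A)+R\rangle$. Applying (2.7) and using $\langle\tau\rangle=0$ gives (2.17). □

## 3. Proofs

Write $P$ for the law of $X$, and put

$$S=NU,\qquad Z=\mathbb E\exp\{-S\}.$$

Suppose for the moment that $P$ is a strictly positive distribution on a finite set. Let $\nu$ have density $\exp\{-S\}/Z$ with respect to $P^n$. For $I\subset\{1,\dots,n\}$, let $D_I$ be the relative entropy of the marginal $\nu_I$ with respect to $P^I$. Write $D$ for the full relative entropy.

Let $f_i$ and $g_{ij}$ be the densities of the one- and two-dimensional marginals of $\nu$ with respect to $P$ and $P^2$. Let $f$ be the average of the $f_i$, and let $g$ be the average of the $g_{ij}$ over the $n\Delta$ oriented edges. Then $g$ is positive and symmetric, and

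$$\mathbb E_\nu S=N\,\mathbb E[gh],\qquad-\log Z=D+\mathbb E_\nu S.\tag{3.1}$$

Here and below, functions of two arguments are evaluated at $(X,X')$ under $\mathbb E$.

**Proposition 3.1.** *For all $x,x'$,*

$$\log g(x,x')\ge\frac{2D}n+(2\Delta-1)\mathbb E[gh]-h(x,x')-(\Delta-1)\,\mathbb E\big\{f(X)[h(x,X)+h(x',X)]\big\}.\tag{3.2}$$

*Proof.* Fix an oriented edge $(i,j)$, and let $I$ be the complement of $\{i,j\}$. Let $S_{ij}$ be the sum of the terms of $S$ whose edges meet $\{i,j\}$. We have

$$g_{ij}(x,x')=Z^{-1}\,\mathbb E\{\exp(-S)\mid X_i=x,\ X_j=x'\}.$$

Change the measure of the remaining coordinates from $P^I$ to $\nu_I$ and apply Jensen's inequality. By (3.1),

$$\log g_{ij}(x,x')\ge D-D_I+\mathbb E_\nu S_{ij}-h(x,x')-\sum_{k\sim i,\,k\ne j}\mathbb E_\nu h(x,X_k)-\sum_{k\sim j,\,k\ne i}\mathbb E_\nu h(x',X_k).\tag{3.3}$$

By the chain rule, $D=\sum_kd_k$, where $d_k$ is the mean relative entropy of $X_k$ given $X_1,\dots,X_{k-1}$ under $\nu$, taken with respect to $P$. Dropping conditioning variables can only decrease these terms, by convexity. Thus $D_I\le\sum_{k\in I}d_k$, that is, $D-D_I\ge d_i+d_j$.

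Now average (3.3) over oriented edges. By regularity, $d_i+d_j$ averages to $2D/n$. Each edge meets $2\Delta-1$ edges, itself included, so $\mathbb E_\nu S_{ij}$ averages to $(2\Delta-1)\mathbb E[gh]$. In each of the last two sums, every vertex $k$ receives average weight $(\Delta-1)/n$. Concavity of the logarithm completes the proof. □

For general $P$ and $h$, and for $\kappa\ge2$, put

$$a(x)=\Delta\,\mathbb Eh(x,X),\qquad\lambda=\frac{\mathbb Ea(X)}2=\frac{\Delta\theta}2,\qquad W_\kappa=\mathbb Ea^2(X)+\frac{\kappa\Delta}2\,\mathbb Eh^2.\tag{3.4}$$

Then $\mathbb ES=n\lambda$ and $W_\kappa\ge4\lambda^2(1+1/\Delta)$.

**Proposition 3.2.** *For every nonnegative symmetric kernel with $0<\mathbb Eh^2<\infty$,*

$$Z\le\exp\{-nF(\lambda,W_2)\}.$$

*Proof.* The kernel can be approximated in $L^2(P^2)$ by its conditional expectations on products of finite partitions. The quantities $Z$, $\lambda$, and $W_\kappa$ converge under this approximation. We may therefore work on a fixed finite set. By continuity, it suffices to prove for each fixed $\kappa>2$ that

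$$\Psi(P,h)\overset{\rm def}=\frac1n\log Z+F(\lambda,W_\kappa)\le0.$$

Suppose that this fails. Then the set of pairs $(P,h)$ with $\lambda>0$ and $\Psi\ge\varepsilon$ is nonempty for all small $\varepsilon>0$.

*Step 1. A counterexample with the smallest mean.* Take a sequence in this set along which $\lambda$ tends to its infimum. Since $Z\le1$, we have $F\ge\varepsilon$. By (2.3), both $\lambda$ and $p$ stay away from zero. Hence $W_\kappa=\lambda^2/(p(1-p))$ is bounded, and so is $\mathbb Eh^2$.

Pass to a subsequence along which the distributions converge to some $P$, and the kernels converge on pairs of points of its support. By the Cauchy–Schwarz inequality, the contribution of all other pairs to $\lambda$ tends to zero. Thus $\lambda$ and $Z$ converge to their values at the limit pair, and the value of $W_\kappa$ there is at most its lower limit. Since $F$ is continuous and decreasing in $W$, the limit pair also satisfies $\Psi\ge\varepsilon$. So the infimum is attained.

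Fix a minimizer, and discard the points outside the support of $P$. Let $y,u,\beta$ be the quantities of Lemma 2.1 at $(\lambda,W_\kappa)$.

No pair with mean parameter at most $\lambda$ can have $\Psi>\varepsilon$, since a slight downward scaling of its kernel would contradict minimality. Thus our pair has $\Psi=\varepsilon$, and it maximizes $\Psi$ under an upper bound on the mean parameter. The gradient of $\lambda$ is nonzero. Hence there is $\eta\ge0$ with

$$\nabla\Psi=\eta\nabla\lambda,\tag{3.5}$$

where we vary $P$ on its support and vary the positive entries of $h$ symmetrically.

*Step 2. The marginals of $\nu$.* Let $(\xi,\xi')$ have density $h/\theta$ with respect to $P^2$. Put $a=a(\xi)$, $a'=a(\xi')$, and $\ell=\kappa h(\xi,\xi')$. The variable $\xi$ has density $a(x)/(2\lambda)$ with respect to $P$. Therefore

$$\langle a+a'+\ell\rangle=\frac{W_\kappa}\lambda=y,\qquad2\lambda\langle1/a\rangle\le1,\qquad\langle a+a'\rangle\ge4\lambda=2\Delta\theta.\tag{3.6}$$

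Under a variation $\dot h$ of the kernel, the derivatives of $n^{-1}\log Z$, $\lambda$, and $W_\kappa$ are, respectively,

$$-\frac\Delta2\mathbb E[g\dot h],\qquad\frac\Delta2\mathbb E\dot h,\qquad\Delta\,\mathbb E\big[(a(X)+a(X')+\kappa h)\dot h\big].$$

Put $\bar u=u-\eta$. By (3.5) and (2.4),

$$g(\xi,\xi')=\bar u+\beta(y-a-a'-\ell).\tag{3.7}$$

In particular, $\bar u=\langle g\rangle\in(0,u]$, and $(\lambda,y,\bar u,\beta)$ is admissible.

Next take a variation $\dot P=\varphi P$ with $\mathbb E\varphi(X)=0$. The same three derivatives are now

$$\mathbb E[f\varphi],\qquad\mathbb E[a\varphi],\qquad\mathbb E\big[\varphi(X)\,a(X)\,\langle a+2a'+\ell\rangle_{\xi=X}\big],$$

where a product containing $a(X)$ is read as zero when $a(X)=0$. By (3.5), the function

$$f(x)+a(x)\Big\langle\bar u+\beta y-\frac\beta2(a+2a'+\ell)\Big\rangle_{\xi=x}$$

is constant. By (3.7), the expression in angle brackets is $B=g+\beta(a+\ell)/2$. Since $\mathbb Ef(X)=1$, the constant is $1+2\lambda\langle B\rangle$.

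Thus $f(\xi)$ has exactly the form (2.16), with $\bar u$ in place of $u$. Proposition 2.3 gives

$$2\langle a'f(\xi)\rangle\le\langle a+a'\rangle+\frac{\langle\ell\rangle}2+L,\qquad L=\log\bar u-\langle\log g\rangle\ge0.\tag{3.8}$$

*Step 3. The contradiction.* We have $\mathbb E[gh]=\theta\bar u$. By (3.1) and $\Psi=\varepsilon$,

$$D/n=F-\varepsilon-\lambda\bar u.$$

Average (3.2) over $(x,x')=(\xi,\xi')$. Since $\Delta\theta=2\lambda$, this yields

$$\langle\log g\rangle\ge2F-2\varepsilon+2\lambda\bar u-\theta\bar u-\langle h\rangle-2\Big(1-\frac1\Delta\Big)\langle a'f(\xi)\rangle.$$

Insert (3.8). By (3.6) and $\bar u\le1$, we have $\langle a+a'\rangle/\Delta\ge\theta\bar u$. Hence

$$\begin{aligned}\log\bar u-2\lambda\bar u&\ge2F-2\varepsilon-\langle h\rangle-\langle a+a'\rangle-\frac{\langle\ell\rangle}2\\&=2F-y-2\varepsilon+\Big(\frac\kappa2-1\Big)\langle h\rangle.\end{aligned}$$

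The function $x\mapsto\log x-2\lambda x$ increases on $(0,u]$, because $2\lambda u\le1$. By (2.4), the left-hand side above is therefore at most $2F-y$. It follows that

$$\langle h\rangle\le\frac{4\varepsilon}{\kappa-2}.$$

Since $\theta\le\langle h\rangle$, we have $\mathbb Eh^2=\theta\langle h\rangle\le\langle h\rangle^2$. Moreover, $F\le\lambda$, and $S\ge0$ gives $\log Z\le-n\lambda+\mathbb ES^2/2$. Therefore

$$\varepsilon=\Psi\le\frac{N^2}{2n}\,\mathbb Eh^2\le\frac{8N^2\varepsilon^2}{n(\kappa-2)^2}.$$

This is impossible for sufficiently small $\varepsilon$. □

*Proof of Theorem 1.1.* Given $\lambda>0$, multiply $h$ by $2\lambda/(\Delta\theta)$. For the rescaled kernel, $S$ equals the original $n\lambda U/\theta$, and

$$W_2=\lambda^2(4+v_\Delta)\le\lambda^2(4+v).$$

Since $F$ decreases in $W$, Proposition 3.2 gives (1.8).

Let $0<t<1$, and take $p,r$ from (1.5). By Lemma 2.1, we can choose $\lambda$ so that $r$ is the minimizer in (2.2) for $W=\lambda^2(4+v)$. Then $F=\lambda(1-t)+K(r,p)$. Chebyshev's inequality gives

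$$\mathbb P\{U\le(1-t)\theta\}\le\exp\{n\lambda(1-t)-nF\}=G^n(t;v).$$

The case $t=0$ is trivial, and the case $t=1$ follows by letting $t\uparrow1$. □

*Proof of (1.9).* As $t\to0$, locally uniformly in $v>0$,

$$p-r\sim\frac{tp(1-p)}{1-2p},\qquad K(r,p)\sim\frac{(p-r)^2}{2p(1-p)}\sim\frac{t^2}{2v}.$$

Here we used $(1-2p)^2=vp(1-p)$. Now put $t=x/(\theta\sqrt n)$. □

*Proof of Theorem 1.2.* The value of $v_\infty$ follows from $\theta=p(1-p)$ and $4\zeta_1=\theta(1-4\theta)$. Thus the mean $p$ is the number defined by (1.5) for $v=v_\infty$. Let $r$ be the corresponding second number in (1.5). The upper estimate in (1.10) follows from Theorem 1.1 and the continuity of $G$.

For the lower estimate, fix $0<\rho<r$ and sample from the Bernoulli law with mean $\rho$. By (1.2), $U$ then converges in probability to $\rho(1-\rho)<(1-t)\theta$. The logarithm of the likelihood ratio, divided by $n$, converges in probability to $K(\rho,p)$. Changing the measure back shows that the lower limit in (1.10) is at least $-K(\rho,p)$. Now let $\rho\uparrow r$.

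For the complete graph, $U=J(n-J)/(n(n-1))$, where $J=X_1+\dots+X_n$. Define $r_n<1/2$ by

$$r_n(1-r_n)=(1-t)(1-1/n)\theta,$$

and put $k=[nr_n]$. The event $\{J=k\}$ implies $U\le(1-t)\theta$. By [15, Lemma 17.5.1], and trivially if $k=0$,

$$\mathbb P\{J=k\}\ge(2n)^{-1/2}\exp\{-nK(k/n,p)\}.$$

We have $k/n=r+O(1/n)$ and $v_{n-1}=v_\infty+O(1/n)$. For $p<1/2$, the function $G(t;\cdot)$ is smooth at $v_\infty>0$. Hence $nK(k/n,p)+n\log G(t;v_{n-1})$ is bounded, which proves (1.11). □

*Proof of Corollary 1.4.* For $r\le p\le1/2$,

$$K(r,p)=\int_r^p\frac{s-r}{s(1-s)}\,ds\ge\frac{(p-r)^2}{2p(1-p)}=\frac{(\sqrt{v+4t}-\sqrt v)^2}8.$$

The right-hand side equals $x/n$ when $t=\sqrt{2vx/n}+2x/n$. Apply Theorem 1.1 to the kernel $\theta+b-h$, which has mean $b$ and $v_\Delta=V/b^2$. If $t>1$, the event in question is empty. This proves (1.12).

The constant under the root cannot be lowered, by asymptotic normality with $x$ large. For the other constant, take $h(x,x')=-(x-x')^2/2$ with $X$ Bernoulli of mean $1/2$, and take $b=1/4$. Then $n(U-\theta)/b$ converges in law to $Y^2-1$, where $Y$ is standard normal, and $nV/b^2\to8$. A constant $C$ in the last term of (1.12) would therefore give

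$$\mathbb P\{Y^2-1\ge4\sqrt x+Cx\}\le\exp\{-x\},\qquad x>0.$$

Letting $x\to\infty$ forces $C\ge2$. □

*Proof of Corollary 1.5.* For the kernel $h(x,x')=(x-x')^2/2$,

$$\theta=\sigma^2,\qquad\zeta_1=\frac{\omega-\sigma^4}4,\qquad\zeta_2=\frac{\omega+\sigma^4}2.$$

Theorem 1.1 with $\Delta=n-1$ gives (1.13). If $0\le X\le1$, the kernel $1/2-h$ is nonnegative. It has mean $b$ and the same $\zeta_1$ and $\zeta_2$. Applying the theorem to it gives (1.14). □
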